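\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Dimension-free stability of matrix trace inequalities\\ on the Tsallis entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
The Tsallis relative entropy of two invertible density matrices, with parameter $0\le\lambda<1$, lies between its value after a measurement and Furuichi's upper bound with parameter $p\ge1$. We prove that each of the two gaps is at least $c(1-\lambda)$ times the fourth power of the distance to the commuting pairs of states, where $c>0$ is an absolute constant. The case $\lambda=0$ separates the measured, Umegaki and Belavkin--Staszewski relative entropies. We also prove a stability form of the Golden--Thompson inequality, and show that two states which can be broadcast with error $\beta$ are within trace distance $150\beta^{1/4}$ of commuting states. All these exponents are optimal among dimension-free bounds.

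\section{Introduction}

The Tsallis relative entropy is a deformation of the Umegaki relative entropy which originates in nonextensive statistical physics \cite{Ts}. Extending results of \cite{HP,FYK}, Furuichi bounded it from above by a family of trace functions \cite[Theorem 3.3]{Fu}. It is bounded from below by the classical Tsallis relative entropy of the outcomes of any measurement. Apart from the degenerate value $\lambda=1$ of the parameter, equality in these bounds forces the two states to commute, as does equality in the Golden--Thompson inequality \cite{Hi,HM,BFT}. This suggests that the gaps measure how far a pair of states is from being classical. We ask whether this is so: if a gap is small, must the states be close to commuting states, whatever the dimension?

Earlier quantitative results concern other questions. Upper bounds on the gap between the Belavkin--Staszewski and Umegaki entropies are given in \cite{BCGP}. Recovery theorems \cite{JRSWW,CV} bound a gap from below by the error of a recovery map, and not by the distance to the cases of equality. For strong subadditivity, a dimension-free bound of the latter kind is in fact false \cite{CSW}. Similarly, two states can be broadcast exactly if and only if they commute \cite{BCFJS}, but the approximate versions in \cite{KSW,LW} do not produce nearby commuting states.

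We answer the question affirmatively, with the optimal exponent (Theorems \ref{main}, \ref{GT}, \ref{broad} and \ref{sharp}). To our knowledge, no dimension-free bound on this distance was known in terms of these gaps or of the broadcasting error. Theorems of Lin type on almost commuting matrices \cite{Lin,KS,FK,BK} do not suffice for this purpose. Applied directly to density matrices, whose eigenvalues may occupy arbitrarily many scales, they give bounds that depend on the dimension.

We write $\|\cdot\|$ for the operator norm on $M_n(\mathbb C)$ and $\|\cdot\|_q$ for the unnormalized Schatten norms. We put $\langle K,L\rangle=\Tr[K^*L]$, $[K,L]=KL-LK$ and $\{K,L\}=KL+LK$. A state is a matrix $X\ge0$ of trace one. Let $\ln_\lambda x=(x^\lambda-1)/\lambda$. For invertible states $X,Y$ put
$$
D_\lambda(X|Y)\equiv\frac{1-\Tr[X^{1-\lambda}Y^\lambda]}{\lambda},\qquad
\widehat D_{\lambda,p}(X|Y)\equiv-\Tr\bigl[X\ln_\lambda(X^{-p/2}Y^pX^{-p/2})^{1/p}\bigr].
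$$
Furuichi's inequality is $D_\lambda\le\widehat D_{\lambda,p}$ for $p\ge1$ and $0<\lambda\le1$. A measurement is a finite family $\mathcal E=\{E_a\}$ of nonzero matrices $E_a\ge0$ with sum $I$. We put
$$
D^{\mathcal E}_\lambda(X|Y)\equiv\frac{1-\sum_a\Tr[XE_a]^{1-\lambda}\Tr[YE_a]^\lambda}{\lambda}.
$$
At $\lambda=0$ these quantities are defined as limits. Thus $D_0$ is the Umegaki and $\widehat D_{0,1}$ the Belavkin--Staszewski relative entropy. Throughout, $\theta\equiv1-\lambda$.

We use two distances to the commuting pairs:
\begin{align*}
\delta(X,Y)^2&\equiv\min\bigl\{\|X^{1/2}-A'\|_2^2+\|Y^{1/2}-B'\|_2^2:\ A',B'\text{ commuting Hermitian matrices}\bigr\},\\
d(X,Y)&\equiv\min\bigl\{\|X-X'\|_1+\|Y-Y'\|_1:\ X',Y'\text{ commuting states}\bigr\}.
\end{align*}
They are related by
\begin{equation}\label{ddelta}
d(X,Y)\le2\sqrt2\,\delta(X,Y).
\end{equation}
Indeed, the minimizers $A',B'$ are the diagonal parts of $A=X^{1/2}$ and $B=Y^{1/2}$ in some orthonormal basis. With $A''=A'/\|A'\|_2$ we have $\|X-A''^2\|_1\le\|A-A''\|_2\|A+A''\|_2=2\|A-A'\|_2$, and likewise for $Y$. We do not try to optimize numerical constants.

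\section{Distance from a pair of states to the commuting pairs}

The aim of this section is to bound $\delta(X,Y)$ by an integral of commutators, which the entropies will control in Section 3.

We begin with an auxiliary estimate of Lin type. In the operator norm the exponent $1/2$ is due to Kachkovskiy and Safarov \cite{KS}. In the Hilbert--Schmidt norm the exponents $1/4$ and $1/3$ were obtained in \cite{FK} and \cite{BK}, and the latter is reported to be sharp for the theorem proved there. We need the exponent $1/2$, but we leave the approximants completely free. In particular we do not require $[A,A']=0$, as \cite{FK} does. We include a proof. Its first-order condition is the known one for the nearest normal matrix \cite{Ru}.

\begin{Lem}\label{lin}
For Hermitian $A,B\in M_n(\mathbb C)$ there are commuting Hermitian $A',B'$ with
$$\|A-A'\|_2^2+\|B-B'\|_2^2\le28\sqrt n\,\|[A,B]\|_2.$$
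\end{Lem}
{\it Proof}:
We may assume $\gamma\equiv\sqrt n\|[A,B]\|_2>0$. Put $h=(\gamma/2n)^{1/2}$ and $N=A+iB$. Let $M=\sum_z zE_z$ minimize $\|N-M\|_2$ among the normal matrices with spectrum in $h(\mathbb Z+i\mathbb Z)$, and put $K=N-M$. It suffices to prove $\|K\|_2^2\le28\gamma$. Write $K_{zw}=E_zKE_w$, $K_0=\sum_zK_{zz}$, $K_1=K-K_0$ and $\ell(u)=|\mathrm{Re}\,u|+|\mathrm{Im}\,u|$. Note that $h\ell(u)\le|u|^2$ on the lattice.

(i) Let $e$ be a unit eigenvector of $M$. Comparison with $M+h\zeta ee^*$ for $\zeta=\pm1,\pm i$ gives
\begin{equation}\label{cell}
|\mathrm{Re}\,e^*Ke|\le h/2,\qquad|\mathrm{Im}\,e^*Ke|\le h/2.
\end{equation}
Hence the real and imaginary parts of $K_0$ have norm at most $h/2$, and $\|K_0\|_2^2\le\gamma/4$.

(ii) Stationarity under unitary conjugation of $M$ says that $[M,K^*]$ is Hermitian. Equivalently, the matrix $H$ with blocks $H_{zz}=0$ and $H_{zw}=K_{zw}/(z-w)$ is Hermitian. We have $K_1=[M,H]$. The coefficient of $s^2$ in $\|N-e^{isH}Me^{-isH}\|_2^2$ is non-negative, that is,
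$\mathrm{Re}\langle K,[H,K_1]\rangle\le\|K_1\|_2^2$.
Expanding $N=M+K$, we obtain
\begin{align}
\Tr\bigl[H[N^*,N]\bigr]&=2\|K_1\|_2^2-\langle K,[H,K]\rangle
\ge\|K_1\|_2^2-\mathrm{Re}\langle K_1,[H,K_0]\rangle\nonumber\\
&\ge\sum_{z\ne w}\bigl(|z-w|^2-h\ell(z-w)\bigr)\|H_{zw}\|_2^2.\label{second}
\end{align}
In the last step we used that, by (\ref{cell}), the real and imaginary parts of $\Tr[H_{zw}^*(H_{zw}K_{ww}-K_{zz}H_{zw})]$ have modulus at most $h\|H_{zw}\|_2^2$.

(iii) We claim that $\mu\equiv\|H_{zw}\|\le1$. Put $u=z-w$ and take unit vectors $e,f$ in the ranges of $E_z,E_w$ with $e^*Hf=\mu$. In terms of the Pauli matrices on their span, the traceless parts of the compressions of $M$ and $N$ are $\frac u2\sigma_3$ and $\frac{u+k}2\sigma_3+iu\mu\sigma_2$, where $k=e^*Ke-f^*Kf$. Replace $\frac u2\sigma_3$ in $M$ by $\frac{(1+2i)u}2\sigma_2$. The new eigenvalues $z+iu$ and $w-iu$ lie in the lattice, so minimality gives
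$$\tfrac14|k|^2+|u|^2\mu^2\le\tfrac14|u+k|^2+|u|^2\bigl((\mu-1)^2+\tfrac14\bigr).$$
Since $\mathrm{Re}(\bar uk)\le h\ell(u)\le|u|^2$, the claim follows.

(iv) Call $z\ne w$ near if $|z-w|\le\sqrt2h$, and far otherwise. By (iii), $\|H_{zw}\|_2^2\le\Tr E_z$. The near pairs therefore contribute at most $8n$ to $\|H\|_2^2$ and at most $12nh^2=6\gamma$ to $\|K_1\|_2^2$. Let $y\gamma$ be the contribution of the far pairs to $\|K_1\|_2^2$. Their contribution to $\|H\|_2^2$ is at most $y\gamma/4h^2=yn/2$. For far pairs $h\ell(z-w)\le\frac35|z-w|^2$. Since $[N^*,N]=2i[A,B]$, inequality (\ref{second}) gives
$$\tfrac25y\gamma\le2\gamma(8+y/2)^{1/2}.$$
Hence $y\le21.75$, and $\|K\|_2^2\le(y+6+\frac14)\gamma\le28\gamma$.
\qed

\medskip
The next lemma removes the dimension. Averaging over the position of a spectral cut is a device that goes back to Connes \cite{Co}.

\begin{Lem}\label{weighted}
Let $S>0$, $0\le T\le I$, $B=\frac12\{S,T\}$ and $A=S-B$. Then there are commuting Hermitian $A',B'$ with
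$$\|A-A'\|_2^2+\|B-B'\|_2^2\le40\,\|S\|_2\,\|[S,T]\|_2.$$
\end{Lem}
{\it Proof}:
Let $S=\mathrm{diag}(s_i)$ and $J=[S,T]$. Group the indices according to the position of $\log s_i$ in a uniformly shifted grid of mesh $\log\frac65$. By the concavity of $\tanh$ on $[0,\infty)$, the probability that $i$ and $j$ are separated is
$$\min\Bigl\{1,\frac{|\log(s_i/s_j)|}{\log(6/5)}\Bigr\}\le11\frac{|s_i-s_j|}{s_i+s_j}.$$
We have $B_{ij}=\frac12(s_i+s_j)T_{ij}$, and $A_{ij}=-B_{ij}$ for $i\ne j$. So for some shift, the squared moduli of the entries of $A$ and $B$ outside the diagonal blocks add up to at most
$$11\sum_{i\ne j}|B_{ij}||J_{ij}|\le11\|B-S/2\|_2\|J\|_2\le\tfrac{11}2\|S\|_2\|J\|_2.$$
Let $A_k,B_k,S_k,J_k$ be the diagonal blocks, of size $n_k$. The commutator $[A_k,B_k]=[S_k,B_k]$ has entries $\frac12(s_i+s_j)J_{ij}$. Thus $\sqrt{n_k}\|[A_k,B_k]\|_2\le\frac65\|S_k\|_2\|J_k\|_2$. Apply Lemma \ref{lin} in each block and sum by the Schwarz inequality. The resulting constant is $\frac{11}2+28\cdot\frac65<40$.
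\qed

\medskip
For $t>0$ put $\chi_t(b)=tb/(t^2+b^2)$, and define
$$R_\lambda(X,Y)\equiv\int_0^\infty\bigl\|[X^{\theta/2},\chi_t(Y^{1/2})]\bigr\|_2^2\,t^{2\lambda-1}dt.$$

\begin{The}\label{crit}
For invertible states $X,Y$ and $0<\lambda\le1/2$, we have $\delta(X,Y)^4\le10^7R_\lambda(X,Y)$.
\end{The}
{\it Proof}:
Put $A=X^{1/2}$, $B=Y^{1/2}$, $S=A+B$ and $T=2\int_0^\infty e^{-tS}Be^{-tS}dt$. Then $0\le T\le I$ and $B=\frac12\{S,T\}$. Let $J=[S,T]$ and $\eta=\|J\|_2$. Since $\|S\|_2\le2$, Lemma \ref{weighted} gives $\delta^2\le80\eta$. To bound $\eta$, we test $[A,B]$ against the skew-Hermitian matrix
$$W=4\int_0^\infty t\,e^{-tS}[S,B]e^{-tS}dt.$$

(i) In an eigenbasis of $S$ we have $W_{ij}=2J_{ij}/(s_i+s_j)$ and $[A,B]_{ij}=\frac12(s_i+s_j)J_{ij}$. Hence
$$\langle W,[A,B]\rangle=\eta^2,\qquad\|SW\|_2^2=\sum_{i,j}\frac{2(s_i^2+s_j^2)}{(s_i+s_j)^2}|J_{ij}|^2\le2\eta^2.$$
Write $B-S/2=S^{1/2}VS^{1/2}$ with $\|V\|\le\frac12$, so that $[S,B]=S^{3/2}VS^{1/2}-S^{1/2}VS^{3/2}$. We have $\int_0^\infty t^2S^3e^{-2tS}dt=\frac14I$ and $\int_0^\infty Se^{-2tS}dt=\frac12I$. The Schwarz inequality, applied to $v^*Wv'$ for unit vectors $v,v'$, therefore gives $\|W\|\le\sqrt2$. From $B=TS+J/2$ and $A=(I-T)S-J/2$ we conclude
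\begin{equation}\label{AW}
\|AW\|_2\le\tfrac3{\sqrt2}\eta,\qquad\|BW\|_2\le\tfrac3{\sqrt2}\eta.
\end{equation}

(ii) Abbreviate $\chi_t=\chi_t(B)$ and $Z_t=[A^\theta,\chi_t]$. We have $0\le\chi_t\le\frac12I$ and
$$\int_0^\infty\chi_t^3\,dt=\tfrac14B,\qquad\int_0^\infty\chi_t^4\,t\,dt=\tfrac16B^2.$$
Splitting $A$ at the level $t$ gives
\begin{equation}\label{split}
\eta^2=4\int_0^\infty\langle W,[\min(A,t),\chi_t^3]\rangle\,dt+4\int_0^\infty\langle W,[(A-t)_+,\chi_t^3]\rangle\,dt.
\end{equation}

The derivative of $x$ with respect to $x^\theta$ is $x^\lambda/\theta\le2x^\lambda$. Comparing entries in an eigenbasis of $A$, we get $\|[\min(A,t),\chi_t]\|_2\le2t^\lambda\|Z_t\|_2$. Next we use $|u^3-v^3|\le\frac32(u^2+v^2)|u-v|$ in an eigenbasis of $B$, and obtain
$$|\langle W,[\min(A,t),\chi_t^3]\rangle|\le6\,t^\lambda\|\chi_t^2W\|_2\|Z_t\|_2.$$
By the Schwarz inequality in $t$, the first term of (\ref{split}) has modulus at most $4\sqrt6\,\|BW\|_2R_\lambda^{1/2}$.

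Put $g_t(x)=x^\lambda$ for $x>t$ and $g_t(x)=0$ otherwise. Then
$$|(x-t)_+-(x'-t)_+|\le2\max\{g_t(x),g_t(x')\}\,|x^\theta-x'^\theta|.$$
Also $\|[A^\theta,\chi_t^3]\|_2\le\frac34\|Z_t\|_2$. In an eigenbasis of $A$ these bounds give
$$|\langle W,[(A-t)_+,\chi_t^3]\rangle|\le2\sqrt2\,\|g_t(A)W\|_2\cdot\tfrac34\|Z_t\|_2.$$
Since $\int_0^\infty g_t(x)^2t^{1-2\lambda}dt=x^2/2\theta\le x^2$, the second term of (\ref{split}) has modulus at most $6\sqrt2\,\|AW\|_2R_\lambda^{1/2}$.

With (\ref{AW}) we obtain $\eta\le(12\sqrt3+18)R_\lambda^{1/2}\le39R_\lambda^{1/2}$. Finally $(80\cdot39)^2<10^7$.
\qed

\section{On the stability of trace inequalities for the Tsallis relative entropy}

We now bound $R_\lambda$ by the gaps. The following known inequalities will be used. Here $X\sharp_\lambda Y=X^{1/2}(X^{-1/2}YX^{-1/2})^\lambda X^{1/2}=Y\sharp_{1-\lambda}X$.

\begin{Lem}{\bf(\cite{Fu,AH,HP,Ar})}\label{chain}
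For $X,Y>0$, $p\ge1$ and $0<\lambda<1$,
\begin{align*}
\Tr[X(X^{-p/2}Y^pX^{-p/2})^{\lambda/p}]&\le\Tr[(X^p\sharp_\lambda Y^p)^{1/p}]\le\Tr[X\sharp_\lambda Y]\\
&\le\Tr[e^{\theta\log X+\lambda\log Y}]\le\Tr[(Y^{\lambda/2}X^{\theta/2})^2].
\end{align*}
\end{Lem}

\begin{Lem}{\bf(\cite{AY})}\label{AY}
For matrices $F,G$ of the same, possibly rectangular, size,
$$\|(FF^*)^{1/2}-(GG^*)^{1/2}\|_2\le\sqrt2\,\|F-G\|_2.$$
\end{Lem}

\begin{Lem}{\bf(\cite{FL})}\label{FL}
For invertible states $X,Y$, a measurement $\{E_a\}$ and $0<\lambda\le1/2$,
$$\|Y^{\lambda/2\theta}X^{1/2}\|_{2\theta}^{2\theta}\le\sum_a\Tr[XE_a]^\theta\Tr[YE_a]^\lambda.$$
\end{Lem}

For invertible states $X,Y$ and $0<\lambda<1$ we put
$$C=Y^{\lambda/2}X^{\theta/2},\qquad\kappa=\Tr[X^\theta Y^\lambda]-\Tr[C^2]=\tfrac12\|C-C^*\|_2^2.$$
For $0<\lambda\le1/2$ and $s\in\mathbb R$ we also put
$$z=\tfrac\lambda2+is,\qquad C_s=Y^{is}CX^{-is}=Y^zX^{1/2-z},\qquad d\nu(s)=\frac{\pi\,ds}{4|\cos\pi z|^2}.$$
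We use the integrals
\begin{equation}\label{mellin}
\int_0^\infty\frac v{v+t}\,t^{z-1}dt=\frac{\pi v^z}{\sin\pi z},\qquad
\int_0^\infty\frac{\sqrt{vt}}{v+t}\,t^{z-1}dt=\frac{\pi v^z}{\cos\pi z}\qquad(v>0)
\end{equation}
and Plancherel's formula
\begin{equation}\label{planch}
\int_0^\infty\|f(t)\|_2^2\,t^{\lambda-1}dt=\frac1{2\pi}\int_{\mathbb R}\Bigl\|\int_0^\infty f(t)t^{z-1}dt\Bigr\|_2^2ds.
\end{equation}
After polarization and the substitution $t\mapsto t^2$, they give
\begin{equation}\label{nu}
\int y^z\,\overline{y'^z}\,d\nu(s)=\int_0^\infty\chi_t(\sqrt y)\chi_t(\sqrt{y'})\,t^{2\lambda-1}dt\qquad(y,y'>0).
\end{equation}
In particular $\nu$ has a positive Fourier transform and total mass $m=\pi\lambda/(2\sin\pi\lambda)<1$, and
\begin{equation}\label{Rnu}
R_\lambda(X,Y)=\int\|[X^{\theta/2},Y^z]\|_2^2\,d\nu=\int\|C^*-Y^{is}CY^{-is}\|_2^2\,d\nu.
\end{equation}

\begin{Lem}\label{key}
Let $0<\lambda\le1/2$, and let $F_s$ be a continuous family in $M_n(\mathbb C)$ such that $F_sF_s^*$ does not depend on $s$. Then
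$$R_\lambda(X,Y)^{1/2}\le2\Bigl(\int\|F_s-C_s\|_2^2\,d\nu\Bigr)^{1/2}+4\sqrt\kappa.$$
\end{Lem}
{\it Proof}:
The eigenvalues of $C$ are positive. The diagonal part of its Schur form is therefore a matrix $P>0$ with $\|C-P\|_2^2=\|C\|_2^2-\Tr[C^2]=\kappa$. Put $P_s=Y^{is}PY^{-is}$ and $G=(F_sF_s^*)^{1/2}$. Lemma \ref{AY}, applied to $F_s$ and $Y^{is}PX^{-is}$, gives
\begin{equation}\label{GP}
\|G-P_s\|_2\le\sqrt2\,(\|F_s-C_s\|_2+\sqrt\kappa).
\end{equation}
In an eigenbasis of $Y$ we have $(P_s)_{ij}=e^{isu}P_{ij}$, where $u=\log(y_i/y_j)$. Let $\phi=m^{-1}\int e^{isu}d\nu\in[0,1]$. Then
$$\int|P_{ij}-(P_s)_{ij}|^2d\nu=2m(1-\phi)|P_{ij}|^2\le2m(1-\phi^2)|P_{ij}|^2\le2\int|G_{ij}-(P_s)_{ij}|^2d\nu,$$
because the mean minimizes the mean square deviation. By (\ref{Rnu}),
$$R_\lambda^{1/2}\le\Bigl(\int\|P-P_s\|_2^2d\nu\Bigr)^{1/2}+2\sqrt\kappa\le\sqrt2\Bigl(\int\|G-P_s\|_2^2d\nu\Bigr)^{1/2}+2\sqrt\kappa.$$
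Now insert (\ref{GP}).
\qed

\medskip
We come to the main theorem. The comparison of quadratic forms in its proof follows Petz \cite{Pe} and Carlen and Vershynina \cite{CV}. The simultaneous decomposition of $X$ and $Y$ in (i) is Matsumoto's reverse test \cite{Ma}. From now on $c=(4\cdot10^8)^{-1}$.

\begin{The}\label{main}
Let $X,Y\in M_n(\mathbb C)$ be invertible states, $0\le\lambda<1$ and $p\ge1$. For every measurement $\mathcal E$,
$$D^{\mathcal E}_\lambda(X|Y)+c(1-\lambda)\,\delta(X,Y)^4\ \le\ D_\lambda(X|Y)\ \le\ \widehat D_{\lambda,p}(X|Y)-c(1-\lambda)\,\delta(X,Y)^4.$$
\end{The}
{\it Proof}:
The case $\lambda=0$ follows by a limit. By Lemma \ref{chain} we may take $p=1$. Let $\Delta$ be either $\widehat D_{\lambda,1}-D_\lambda$ or $D_\lambda-D_\lambda^{\mathcal E}$. The quantity $\lambda\Delta$ is invariant under $(X,Y,\lambda)\mapsto(Y,X,1-\lambda)$. It is therefore enough to prove $\Delta\ge c\,\delta^4$ for $0<\lambda\le1/2$. We shall find a family $F_s$ as in Lemma \ref{key} with
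\begin{equation}\label{goal}
\int\|F_s-C_s\|_2^2\,d\nu\le\Delta,\qquad\kappa\le\Delta.
\end{equation}
Then $R_\lambda\le36\Delta$, and Theorem \ref{crit} completes the proof.

Let $X=\sum_jx_jP_j$ and $Y=\sum_iy_iQ_i$ be spectral decompositions, and put $v_{ij}=y_i/x_j$. For $t>0$ consider
$$\Phi_t(K)=\|KX^{1/2}\|_2^2+t^{-1}\|Y^{1/2}(I-K)\|_2^2\qquad(K\in M_n(\mathbb C)).$$
Completing the square in each block $Q_iKP_j$ gives
\begin{equation}\label{square}
\Phi_t(K)=\Phi_t(K_t)+\|(K-K_t)X^{1/2}\|_2^2+t^{-1}\|Y^{1/2}(K-K_t)\|_2^2,
\end{equation}
where
$$K_t=\sum_{i,j}\frac{v_{ij}}{v_{ij}+t}Q_iP_j,\qquad\Phi_t(K_t)=\sum_{i,j}\frac{x_jv_{ij}}{v_{ij}+t}\Tr[Q_iP_j].$$
Since $v^\lambda=\frac{\sin\pi\lambda}\pi\int_0^\infty\frac v{v+t}t^{\lambda-1}dt$, we have
$$\Tr[X^\theta Y^\lambda]=\frac{\sin\pi\lambda}\pi\int_0^\infty\Phi_t(K_t)\,t^{\lambda-1}dt.$$
We also note that $\sin\pi\lambda\ge\pi\lambda/2$.

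(i) {\it The upper bound.} Let $M=X^{-1/2}YX^{-1/2}$ have orthonormal eigenvectors $e_a$ and eigenvalues $\mu_a$. With $\psi_a=X^{1/2}e_a$ we have $X=\sum_a\psi_a\psi_a^*$ and $Y=\sum_a\mu_a\psi_a\psi_a^*$. Put $k_a=\mu_a/(\mu_a+t)$. Then
\begin{align*}
\Phi_t(K)&=\sum_a\Bigl(\|K\psi_a\|^2+\frac{\mu_a}t\|(I-K^*)\psi_a\|^2\Bigr)\\
&=\sum_a\Bigl(k_a\|\psi_a\|^2+\|(K-k_a)\psi_a\|^2+\frac{\mu_a}t\|(K^*-k_a)\psi_a\|^2\Bigr),
\end{align*}
where the cross terms cancel because $tk_a=\mu_a(1-k_a)$. For $K=K_t$ this gives
$$\Phi_t(K_t)-\Tr[XM(M+t)^{-1}]\ge\|K_tX^{1/2}-X^{1/2}M(M+t)^{-1}\|_2^2.$$
We integrate against $t^{\lambda-1}dt$ and use (\ref{mellin}) and (\ref{planch}):
$$\Delta\ge\frac{\sin\pi\lambda}{\pi\lambda}\int\|C_s-X^{1/2}M^z\|_2^2\frac{\pi\,ds}{2|\sin\pi z|^2}\ge\int\|C_s-X^{1/2}M^z\|_2^2\,d\nu.$$
Here $|\sin\pi z|\le|\cos\pi z|$ because $\lambda\le1/2$. The family $F_s=X^{1/2}M^z$ satisfies $F_sF_s^*=X\sharp_\lambda Y$. Lemma \ref{chain} gives $\kappa\le\lambda\Delta$, so (\ref{goal}) holds.

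(ii) {\it The lower bound.} We first reduce to projections, as in \cite{BFT}. If $L>0$ has spectral projections $\Pi_b$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{amgm}
\sum_b\Tr[X\Pi_b]^\theta\Tr[Y\Pi_b]^\lambda\le\theta\Tr[XL^\lambda]+\lambda\Tr[YL^{-\theta}]\qquad(0<\lambda<1).
\end{equation}
Put $l_a=\Tr[YE_a]/\Tr[XE_a]$ and $L=(\sum_al_a^{-\theta}E_a)^{-1/\theta}$. Since $x^{-\lambda/\theta}$ is operator convex, $L^\lambda\le\sum_al_a^\lambda E_a$. The right side of (\ref{amgm}) is then at most $\sum_a\Tr[XE_a]^\theta\Tr[YE_a]^\lambda$. So passing to $\{\Pi_b\}$ does not increase $\Delta$.

We may thus assume that the $E_a$ are orthogonal projections, so that $L=\sum_al_aE_a$. For $K=L(L+t)^{-1}$ we have $\Phi_t(K)=\sum_a\Tr[XE_a]\,l_a/(l_a+t)$. Keeping the last term of (\ref{square}) and using the second integral in (\ref{mellin}), we obtain
$$\Delta\ge\frac{\sin\pi\lambda}{\pi\lambda}\int_0^\infty\bigl\|t^{-1/2}Y^{1/2}\bigl(I-K_t-t(L+t)^{-1}\bigr)\bigr\|_2^2t^{\lambda-1}dt\ge\int\|C_s-Y^{1/2}L^{z-1/2}\|_2^2\,d\nu.$$
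The family $F_s=Y^{1/2}L^{z-1/2}$ satisfies $F_sF_s^*=Y^{1/2}L^{-\theta}Y^{1/2}$.

It remains to bound $\kappa$. The Schatten norms of the entire function $w\mapsto Y^{\lambda w/2}X^{\theta w/2}$ depend only on $\mathrm{Re}\,w$. By the three-lines theorem for Schatten norms \cite{Be}, the function $r\mapsto\log\|Y^{\lambda r/2}X^{\theta r/2}\|_{2/r}$ is convex on $(0,2]$. Let $\widetilde Q$ be the left side in Lemma \ref{FL}. Convexity at the points $r=1/2,\,1,\,1/\theta$ reads
$$\Tr[X^\theta Y^\lambda]\le\Tr[C^2]^{\frac\lambda{1+\lambda}}\,\widetilde Q^{\frac1{1+\lambda}}\le\frac{\lambda\Tr[C^2]+\widetilde Q}{1+\lambda}.$$
Hence $\lambda\kappa\le\widetilde Q-\Tr[X^\theta Y^\lambda]\le\lambda\Delta$ by Lemma \ref{FL}, and (\ref{goal}) holds.
\qed

\medskip
The Golden--Thompson step in Furuichi's proof is stable by itself. After adding scalars, any two Hermitian matrices take the form $\theta\log X$ and $\lambda\log Y$ used below.

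\begin{The}\label{GT}
For invertible states $X,Y$ and $0<\lambda<1$,
$$\Tr[X^{1-\lambda}Y^\lambda]-\Tr[e^{(1-\lambda)\log X+\lambda\log Y}]\ge c\,\lambda^2(1-\lambda)^2\,\delta(X,Y)^4.$$
\end{The}
{\it Proof}:
By symmetry let $\lambda\le1/2$. The left side is at least $\kappa$ by Lemma \ref{chain}. Since $|\chi_t'(v)|\le\chi_t(v)/v$, Minkowski's inequality and (\ref{nu}) give, for $0<b<b'$,
$$\Bigl(\int_0^\infty|\chi_t(b')-\chi_t(b)|^2t^{2\lambda-1}dt\Bigr)^{1/2}\le\sqrt m\int_b^{b'}v^{\lambda-1}dv\le\frac{b'^\lambda-b^\lambda}\lambda.$$
In an eigenbasis of $Y$ this shows $R_\lambda\le\lambda^{-2}\|[X^{\theta/2},Y^{\lambda/2}]\|_2^2=2\kappa/\lambda^2$. Now apply Theorem \ref{crit}.
\qed

\begin{Rem}{\rm
Not every step in Lemma \ref{chain} is stable. Let $X$ and $Y$ be two distinct nonorthogonal pure states on $\mathbb C^2$, each mixed with a small amount of $I/2$. As this amount tends to zero, both sides of $\Tr[X\sharp_\lambda Y]\le\Tr[e^{\theta\log X+\lambda\log Y}]$ tend to zero, while $\delta(X,Y)$ does not.}
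\end{Rem}

At $\lambda=0$ we obtain remainder terms in both logarithmic trace inequalities of Hiai and Petz \cite{HP}.

\begin{Cor}
Let $X,Y$ be invertible states and $\delta=\delta(X,Y)$.
\begin{itemize}
\item[(i)] For $p\ge1$,
$$\tfrac1p\Tr[X\log(Y^{-p/2}X^pY^{-p/2})]+c\delta^4\le D_0(X|Y)\le\tfrac1p\Tr[X\log(X^{p/2}Y^{-p}X^{p/2})]-c\delta^4.$$
\item[(ii)] If $D_0(X|Y)$ is within $\varepsilon$ of the Belavkin--Staszewski entropy, or of $D_0^{\mathcal E}(X|Y)$ for some measurement $\mathcal E$, then $d(X,Y)\le400\,\varepsilon^{1/4}$.
\end{itemize}
\end{Cor}
{\it Proof}:
Let $\mathcal E$ consist of the spectral projections of $L=(Y^{-p/2}X^pY^{-p/2})^{1/p}$. Furuichi's inequality at $\lambda=1$ gives $\Tr[YL]\le1$. By the concavity of the logarithm,
$$D_0^{\mathcal E}(X|Y)\ge\Tr[X\log L]-\log\Tr[YL]\ge\Tr[X\log L].$$
Both assertions now follow from Theorem \ref{main} and (\ref{ddelta}).
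\qed

\section{Approximate broadcasting of two states}

Lemma \ref{weighted} also gives a stability form of the no-broadcasting theorem \cite{BCFJS}. For a completely positive trace-preserving map $\Lambda:M_n(\mathbb C)\to M_n(\mathbb C)\otimes M_n(\mathbb C)$, let $\Lambda_1,\Lambda_2$ be its two marginals. Define
$$\beta(X,Y)\equiv\min_\Lambda\max_{i=1,2}\bigl(\|\Lambda_i(X)-X\|_1+\|\Lambda_i(Y)-Y\|_1\bigr).$$

\begin{The}\label{broad}
For all states $X,Y\in M_n(\mathbb C)$,
$$\tfrac12\beta(X,Y)\le d(X,Y)\le150\,\beta(X,Y)^{1/4}.$$
\end{The}
{\it Proof}:
For the first inequality, use a map that broadcasts the nearest commuting pair exactly. For the second, we may assume by continuity that $\omega=X+Y>0$. Put $S=\omega^{1/2}$, and let $T$ solve $Y=\frac12\{\omega,T\}$. As before, $0\le T\le I$. Also $\Tr[\omega T^2]=\Tr[YT]$.

Let $V$ be a Stinespring isometry of an optimal $\Lambda$, and let $T_i$ denote $T$ acting on the $i$-th output. Then
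\begin{align*}
\|T_iVS-VTS\|_2^2&=\Tr[\Lambda_i(\omega)T^2]-2\Tr[\Lambda_i(Y)T]+\Tr[\omega T^2]\\
&=\Tr[(\Lambda_i(X)-X)T^2]+\Tr[(\Lambda_i(Y)-Y)(I-T)^2]\le\beta/2.
\end{align*}
Hence $\|(T_1-T_2)VS\|_2\le\sqrt{2\beta}$. Rearrange the entries of $VS$ into a rectangular matrix $\Xi$ whose rows are indexed by the first output. Then $\Xi\Xi^*=\Lambda_1(\omega)$, and $\|T\Xi-\Xi T'\|_2\le\sqrt{2\beta}$ for a Hermitian matrix $T'$. Apply Lemma \ref{AY} to $\Xi$ and $e^{isT}\Xi e^{-isT'}$, divide by $|s|$ and let $s\to0$. This gives $\|[T,\Lambda_1(\omega)^{1/2}]\|_2\le2\sqrt\beta$. The Powers--St\o rmer inequality \cite{PS} gives
$$\|\Lambda_1(\omega)^{1/2}-S\|_2^2\le\|\Lambda_1(\omega)-\omega\|_1\le\beta.$$
Since $\|[T,Z]\|_2\le\|Z\|_2$ for all $Z$, and $\|S\|_2=\sqrt2$, we conclude
$$\eta\equiv\|[S,T]\|_2\le\min\{3\sqrt\beta,\sqrt2\}.$$

Let $A,B,A',B'$ be as in Lemma \ref{weighted}, and put $\rho^2=40\sqrt2\,\eta$. We may take $A',B'$ to be the diagonal parts of $A,B$ in some orthonormal basis. Put $S'=A'+B'$. We have
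$$X=\tfrac12\{S,A\}-\tfrac14[S,[S,T]],\qquad Y=\tfrac12\{S,B\}+\tfrac14[S,[S,T]].$$
Moreover $\|B\|_2^2\le\Tr[\omega T^2]\le1$, and likewise $\|A\|_2\le1$. Also $\|S'\|_2\le\sqrt2$ and $\|S-S'\|_2\le\sqrt2\rho$. By the Schwarz inequality,
$$\|X-S'A'\|_1+\|Y-S'B'\|_1\le2\sqrt2\rho+2\rho+\sqrt2\eta\le\tfrac{11}2\rho.$$
The matrices $S'A'$ and $S'B'$ are diagonal, and taking the diagonal part contracts the trace norm. So the diagonal parts of $X$ and $Y$ are commuting states within total distance $11\rho\le150\beta^{1/4}$.
\qed

\section{Optimality of the exponents}

One sequence of examples shows that none of the exponents can be improved.

\begin{The}\label{sharp}
Fix $0\le\lambda<1$ and $p\ge1$. There are invertible states $X_j,Y_j\in M_{2j+1}(\mathbb C)$ and measurements $\mathcal E_j$ such that
$$\liminf_{j\to\infty}\sqrt j\,d(X_j,Y_j)>0,$$
while the two gaps in Theorem \ref{main}, the gap in Theorem \ref{GT} and $\beta(X_j,Y_j)$ are all $O(j^{-2})$.

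Consequently, with constants independent of the dimension, the exponent $4$ in Theorems \ref{main} and \ref{GT} cannot be lowered, even if $\delta$ is replaced by $d$. The exponent $1/4$ in Theorem \ref{broad} cannot be raised.
\end{The}
{\it Proof}:
Let $J_1,J_2,J_3$ be the spin-$j$ matrices, $n=2j+1$, $a=J_1/j$ and $b=J_2/j$. Then $\|a\|=\|b\|=1$, $\|[a,b]\|=1/j$ and $\|[a+b,[a,b]]\|\le2/j^2$. Put
$$X=(I+\varepsilon a)/n,\qquad Y=(I+\varepsilon b)/n,$$
where $0<\varepsilon\le1/2$ is small and depends only on $\lambda$ and $p$.

(i) {\it The distance.} Let $X'=(I+\varepsilon a')/n$ and $Y'=(I+\varepsilon b')/n$ be a nearest commuting pair. Put $U=e^{i\sqrt ja}$ and $V=e^{i\sqrt jb}$. For Hermitian $G,H$ we have $\|e^{iG}-e^{iH}\|_1\le\|G-H\|_1$. Since $a'$ and $b'$ commute, it follows that
$$n^{-1}\|UV-VU\|_1\le2\sqrt j\,d(X,Y)/\varepsilon.$$
The matrices $U,V$ represent rotations through the angle $j^{-1/2}$ about orthogonal axes. Thus $UVU^*V^*$ represents a rotation through an angle $\phi_j$ with $j\phi_j\to1$, and its eigenvalues are $e^{ik\phi_j}$, $k=-j,\dots,j$. The left side therefore tends to $\int_0^1|e^{ix}-1|dx>0$.

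(ii) {\it The gaps.} Let $\mathcal E_j$ consist of the spectral projections of $M=X^{-1/2}YX^{-1/2}$. By (\ref{amgm}), and by a limit if $\lambda=0$,
$$D_\lambda-D_\lambda^{\mathcal E_j}\le\widehat D_{\lambda,1}-D_\lambda^{\mathcal E_j}\le\Tr[YM^{\lambda-1}-XM^\lambda].$$
Expand the right side, and each of the other two gaps, by the binomial, logarithmic and exponential series. Each takes the form $n^{-1}\sum_wc_w\varepsilon^{|w|}\Tr w$, where $w$ runs over the words in $a,b$ and $|w|$ is the length. The coefficients do not depend on $j$, and $\sum_w|c_w||w|^4\varepsilon^{|w|}<\infty$ for small $\varepsilon$. Let $\bar w$ be the average of all rearrangements of $w$. The expressions vanish for commuting variables, so $\sum_wc_w\varepsilon^{|w|}\bar w=0$.

Every rearrangement is reached by at most $|w|^2$ adjacent transpositions. Hence $\|w-\bar w\|\le|w|^2/j$. Also $\Tr[[a,b]\bar w]=0$, as is seen by comparing coefficients in $\Tr[[a,b](sa+tb)^k]=0$. An adjacent transposition of different letters changes $\Tr w$ by
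$$\pm\Tr[[a,b]w']=\pm\Tr[[a,b](w'-\bar w')]$$
for a shorter word $w'$. This has modulus at most $n|w|^2/j^2$. Therefore $|\Tr[w-\bar w]|\le n|w|^4/j^2$, and all three gaps are $O(j^{-2})$.

(iii) {\it Broadcasting.} Put $\omega=X+Y$, $S=\omega^{1/2}$ and $T=S^{-1}YS^{-1}$. Measure in an eigenbasis $\{e_k\}$ of $T$, and on outcome $k$ prepare two copies of the unit vector $Se_k/\|Se_k\|$. Each marginal $\Psi$ of this map satisfies $\Psi(\omega)=\omega$ and $\Psi(\frac12\{\omega,T\})=Y$. Hence
$$\Psi(X)-X=Y-\Psi(Y)=\tfrac12\Psi([S,[S,T]]).$$
In an eigenbasis of $S$, the entries of $[S,[S,T]]$ are those of $[\omega,[\omega,Y]]$ divided by $s_ks_l(s_k+s_l)^2\ge4/n^2$. Since $\|[\omega,[\omega,Y]]\|\le2n^{-3}j^{-2}$, we obtain
$$\beta(X,Y)\le\sqrt n\,\|[S,[S,T]]\|_2\le j^{-2}.$$

The last two assertions of the theorem follow from these estimates and (\ref{ddelta}).
\qed

\end{document}
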